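# Tight Competitive Ratios for Obstruction Map Construction under Known I.I.D. Satellite Availability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A *low Earth orbit (LEO)* terminal builds its obstruction map from the sky tracks of its serving satellites, and a track chosen for mapping may cost link quality. We ask how close online satellite selection can come to a clairvoyant planner. In our model the map has $M$ pixels. Each handover offers a menu of at most $K$ tracks of at most $L$ pixels, and the menus are i.i.d. from an arbitrary known distribution. We introduce SkyCover, whose expected completion time is within a factor $O(\ln(eL)+\ln\ln(eK))$ of the clairvoyant optimum. This factor is independent of the map size, replaces the standard $O(\ln M)$, and is tight whenever $K\ge\log_2^2L$. We then include link quality. Suppose that, with probability $1/2$, the planner can finish in $T$ rounds with regret at most $B$. Given $T$, a second version of SkyCover finishes in expected time $O(n)$, where $n=T(\ln(eL)+\ln\ln(eM))$. Its regret is $O(B\ln(eL)+\sqrt{Nn\ln(2Nn)})$ when the rewards of $N$ orbits must be learned. Neither the factor on $T$ nor the factor on $B$ can be improved in the worst case. In particular, near-optimal link quality can force a slowdown of order $\ln\ln M$ even when $K=2$ and $L=1$. The results are information-theoretic.**

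## I. Introduction

A system that learns its surroundings by using them sees only what its own choices reveal. A Starlink *user terminal (UT)* is an example. It labels a sky direction as clear or obstructed when its serving satellite passes through that direction, so the obstruction map grows by one short track per handover.

Zhang et al. [1] measured that this process takes many hours and proposed to steer it. Their algorithm, SkyBandit, keeps the orbits that would reveal a new pixel and runs a sleeping bandit on them. In emulation, it roughly halves the time to reach 80% coverage. Their analysis concerns only the regret within the filtered set. It leaves open the two questions that motivate the design: how quickly can the map be completed, and how much link quality must be given up?

Both answers depend on the constellation, the latitude and the field of view. We therefore compare the UT with a clairvoyant planner that faces the same sky but knows all future handover options and all mean rewards. We assume throughout that the sets of options are i.i.d. from a known distribution, and we assume no geometry or symmetry. Our contributions are as follows:

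- In Sec. III, we formulate map construction with two objectives: completion time, and regret against the best *unfiltered* link.
- In Sec. IV, we propose **SkyCover**. It first imitates the planner, which leaves small clusters of unmapped pixels. It then simulates the planner to decide which pixels may claim more of the contested handovers.
- In Sec. V, we prove that its expected completion time is within $O(\ln(eL)+\ln\ln(eK))$ of the planner's, for every distribution and every map size. A second version loses $O(\ln(eL)+\ln\ln(eM))$ in time and $O(\ln(eL))$ in regret, plus a learning term, at every point of the planner's time–regret frontier.
- In Sec. VI, we give matching worst-case lower bounds, which for the first result require $K\ge\log_2^2L$. Thus the map size enters the competitive ratio only when link quality must also be preserved.

## II. Related Work

To our knowledge, no earlier work determines these ratios for general distributions. We review the closest results and the ideas that we borrow.

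**Obstruction Maps and Bandits:** Obstruction maps have been used to study Starlink's scheduler and to identify serving satellites [2], [3]. Accelerating their construction was proposed in [1]. Sleeping bandits were analyzed by Kleinberg et al. [4]. Our learning step applies optimism to a constrained planning problem, as in [5].

**Covering with Choices:** Covering by random sets without choice is studied in [6], and choosing one coupon from a uniformly random subset in [7]. In the graph-based coupon collector of Adler et al. [8], a random vertex covers one neighbor, which is a case of $L=1$. Dimitrov and Plaxton [9] obtain the optimal order of its cover time on nearly regular graphs. Our Theorem 3(b) shows that no constant ratio is possible without regularity. Offline, greedy set cover loses a factor $1+\ln L$ [10]. Online, the greedy analysis of [11] gives $O(\ln M)$, the best previous bound that we know for the general problem.

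**Doubly Logarithmic Guarantees:** Such bounds are familiar from balanced allocations [12]. Crutchfield et al. [13] obtain one for scheduling unreliable jobs by doubling the service given to survivors, and Brustle et al. [14] obtain one for resource augmentation in prophet inequalities. Closest in spirit, Bansal et al. [15] prove an $O(\log\log n)$ ratio for i.i.d. graph balancing on any known $n$-vertex graph, using doubly exponential scales and witness trees.

We use both of these devices, together with shattering [16], sampling from an offline optimum [17], and a matrix discrepancy theorem [18] that strengthens [19]. The additional difficulty here is that one action serves many pixels, so their failures are positively correlated. We must control this correlation while making $\ln L$ and $\ln\ln K$ add rather than multiply, and without any dependence on $M$.

## III. System Model and Problem Formulation

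### A. System Model

The pixels to be mapped are $[M]=\{1,\dots,M\}$. In round $t$, the UT sees a nonempty *menu* $F_t$ of at most $K$ options and selects one, $a_t$. We take $M,K\ge2$.

An option $a$ has a *track* $A(a)\subseteq[M]$ with $|A(a)|\le L$ and an orbit $o(a)\in[N]$. A track may be empty. Selecting $a$ maps all of $A(a)$ and returns an independent reward in $[0,1]$, drawn from a distribution with mean $r(o(a))$ that depends only on the orbit.

The menus are i.i.d. from a finitely supported distribution $\mu$, under which every pixel is offered with positive probability. The UT knows $\mu$ but not $r$.

### B. Problem Formulation

Let $\tau$ be the first round by which all pixels are mapped. The loss of an option and the regret are

$$\Delta(F,a):=\max_{a'\in F}r(o(a'))-r(o(a)),\qquad \mathrm{Reg}:=\mathbf E\sum_{t=1}^{\tau}\Delta(F_t,a_t).$$

We use two benchmarks.

- **Clairvoyant Time:** $\tau^\star$ is the least $t$ such that some selection from $F_1,\dots,F_t$ maps all pixels. Every policy has $\tau\ge\tau^\star$.
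- **Clairvoyant Frontier:** For an integer $T\ge1$ and a real $B\ge0$, the pair $(T,B)$ is *achievable* if, with probability at least $1/2$, some selection from $F_1,\dots,F_T$ maps all pixels with total loss at most $B$.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## IV. The SkyCover Algorithm

SkyCover combines (i) hints sampled from a clairvoyant plan, (ii) three mapping stages, and (iii) a learning stage for link quality. It uses a horizon $T$, an integer $D\ge7$, and

$$G=5000DL^2,\quad H=\lceil11\ln G\rceil,\quad \ell^\star=\lceil\log_2D\rceil,\quad k_\ell=G^{6\cdot2^\ell},\quad\varepsilon=G^{-17}.$$

Note that $H\le G$ and $G^{6D}\le k_{\ell^\star}\le G^{12D}\le e^{G^2}$.

### A. Plans and Hints

Let $c(F,a)\ge0$ be a known cost. We add a symbol $\bot$, called *idle*, with empty track and zero cost. In an idle round the UT selects a satellite for link quality alone.

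A *block* is a stretch of $\mathrm{Poisson}(2T)$ rounds, so its menus form a Poisson process with intensity $\nu=2T\mu$. A *plan* is a randomized rule that sees the multiset of menus in a block, with identical menus in random order. It assigns to each menu an option $a$, possibly $\bot$, and a *credit set* $P\subseteq A(a)$. The credit sets must be pairwise disjoint.

Let $\eta_i$ be the probability that pixel $i$ is not credited. The plan is *valid* if

$$\eta_i\le3/4\ \text{ for all }i,\qquad\sum_i\eta_i\le5L.\tag{1}$$

Its *cost* is the expected total cost of its options. Lemma 1 in the Appendix shows that a valid plan exists whenever some $(T,B)$ is achievable. A cheapest one then exists by compactness.

Fix a valid plan. Let $\nu(F)\,q(a,P\mid F)$ be the expected number of menus equal to $F$ to which it assigns $(a,P)$. Then $q(\cdot\mid F)$ is a probability distribution, and we call a draw from it a *hint*.

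The UT attaches independent hints $(a_1,P_1),(a_2,P_2),\dots$ to each arriving menu. We write $z$ for a menu with its hints, and keep the symbol $\nu$ for the intensity of these objects. Thus

$$\nu(i\in P_1)=1-\eta_i\in[1/4,1].\tag{2}$$

Put $R_i(k)=\{z:i\in P_1\cup\dots\cup P_k\}$. Pixel $i$ is *saturated at level $\ell$* if $\nu(R_i(k_\ell))\ge G^2$. In that case let $k$ be the least integer with $\nu(R_i(k))\ge G^2$, and otherwise let $k=k_\ell$. At level $\ell$:

- the *region* of $i$ is $R_{i,\ell}=R_i(k)$;
- an option $a$ is *permitted for $i$ at $z$* if $i\in A(a)$ and some $j\le k$ has $i\in P_j$ and $c(F,a)\le c(F,a_j)$.

A permitted option exists exactly when $z\in R_{i,\ell}$. By (2), every region has mass at most $G^2+1$. Each $z$ lies in at most $Lk_\ell$ regions of level $\ell$, so

$$\sum_j\nu(R_{i,\ell'}\cap R_{j,\ell})\le G^3k_\ell\qquad\text{for all }i,\ell',\ell.\tag{3}$$

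### B. Map Construction

The algorithm *marks* pixels for bookkeeping. Every marked pixel is mapped.

**Stage 1 (imitation).** This stage lasts $\lceil136\ln G\rceil$ blocks. If $P_1$ contains an unmarked pixel, play $a_1$ and mark $P_1$. Otherwise idle. The pixels left unmarked are the *survivors*.

Lemma 2 provides a fixed graph $\Gamma$ on $[M]$ whose closed neighborhoods $\Gamma[v]$ have size at most $G$. Choose a maximal $\Gamma$-independent set of survivors, called *leaders*, and attach every other survivor to an adjacent leader. A leader and its attached pixels form a *group*.

**Stage 2 (clusters).** Initially each group is a *cluster*, and every survivor has level 0. A cluster may become *frozen*, after which it takes no further part in this stage. A survivor is *active* if it is unmarked and its cluster is not frozen. A pixel $i$ at level $\ell$ has *weight* $2^{-\ell}$ and region $R_i=R_{i,\ell}$. There are $H$ phases, each with three parts.

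1) *Merge.* For a cluster $C$, let $\sigma(C)=\sum\nu(R_i\cap R_j)$, summed over active $i\in C$ and active $j\notin C$. While some $C$ has $\sigma(C)>1$, it draws such a pair $(i,j)$ with probability $\nu(R_i\cap R_j)/\sigma(C)$ and merges with the cluster of $j$. A cluster with at least $D$ groups is frozen at once.

2) *Serve.* The pixels now active are the *participants* of the phase. The region of a cluster is the union of its participants' regions. The part shared with other clusters is *contested* and has mass at most 1. The rest is *private*. Run four blocks. At a menu private to $C$, consider the options permitted for some participant in $C$. Play one that covers the most unmarked weight in $C$, and mark the pixels of $C$ that it covers. Idle at all other menus.

3) *Audit.* For each cluster $C$ and each of the four blocks, form a *virtual block*. It consists of the real menus private to $C$ and a fresh Poisson sample of intensity $\nu$ outside the region of $C$. Run the plan on each virtual block independently. Raise the level of a participant $i\in C$ by one (*promote* it) if either
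   - $i$ is unsaturated, and in all four virtual blocks it is credited through an option not permitted for it; or
   - $i$ is saturated, and fewer than $G^2$ private menus of this phase fell in $R_i$.

   Freeze $C$ if one of its pixels reaches level $\ell^\star$.

**Stage 3 (greedy).** For $H+2$ blocks, play an option whose track has the most unmarked pixels, and mark that track.

### C. Learning the Link Quality

Put $n_0=\lceil T\ln(eL)\rceil$, and let $\bar n$ be $n_0$ plus the expected length of Stages 1 and 2. An orbit sampled $m$ times has a confidence interval of radius $\sqrt{\ln(2N\bar nm)/m}$ around its empirical mean, clipped to $[0,1]$. For $m=0$ the interval is $[0,1]$. Write $[\underline r(a),\bar r(a)]$ for the interval of $o(a)$. In idle rounds the UT plays an option with the largest $\bar r$.

The learning stage lasts $n_0$ rounds. In round $t$, define for every menu

$$c_t^-(F,a)=\Big(\max_{a'\in F}\underline r(a')-\bar r(a)\Big)^+,\qquad c_t^+(F,a)=\max_{a'\in F}\bar r(a')-\underline r(a).$$

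Let $\pi_t$ be a valid plan of least $c_t^-$-cost, and let $b_t$ be its $c_t^+$-cost. The UT idles with probability $1/2$, and otherwise follows one hint from $\pi_t$. At the end of the stage it picks a round $t^\star$ minimizing $b_t$.

> **Algorithm 1: SkyCover**
>
> **Speed version.** Set $T=\lceil2\mathbf E\tau^\star\rceil$, $D=6+\lceil\log_2K\rceil$ and $c\equiv0$, and take any valid plan. A run consists of Stages 1, 2 and 3.
>
> **Quality version.** Given $T$, set $D=6+\lceil\log_2M\rceil$. A run consists of the learning stage, followed by Stages 1 and 2 with plan $\pi_{t^\star}$ and cost $c_{t^\star}^+$. If $r$ is known, skip learning, use a cheapest valid plan for $c=\Delta$, and play the best link when idle.
>
> In both versions, repeat independent runs until one run marks every pixel.

## V. Analytical Results

### A. Completion Time

**Theorem 1.** *For every known i.i.d. menu distribution and every $M$, the speed version of SkyCover satisfies*

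$$\mathbf E\tau=O\big(\ln(eL)+\ln\ln(eK)\big)\cdot\mathbf E\tau^\star.$$

*Proof.* We proceed in three steps.

1) **Reduce to one run:** By Markov's inequality, $(T,T)$ is achievable, so a valid plan exists. A run has expected length $O(T\ln G)$, and $\ln G=O(\ln(eL)+\ln\ln(eK))$. It suffices to show that a run succeeds with probability at least $1/2$.

2) **Exclude failures of the plan:** For the analysis only, also run the plan on each of the first $H$ blocks of Stage 3. An *exception* occurs if a survivor is uncredited in one of these blocks, or if a participant is uncredited in a virtual block of its cluster. By Lemmas 2 and 3 and by (1),

$$\Pr(\text{exception})\le\sum_i\varepsilon\,(H+4eH)\,\eta_i\le60HL\varepsilon<1/10.\tag{4}$$

3) **Finish all clusters:** Suppose there is no exception. By Lemma 4, Stage 2 marks every pixel outside the frozen clusters. Lemma 5, the main estimate, shows that frozen clusters are jointly rare. Lemma 6 deduces that, with probability at most $5L/G<1/10$, there is no exception and yet a pixel is unmarked after Stage 3. □

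### B. Completion Time and Regret

**Theorem 2.** *Let the menus be i.i.d. from a known distribution, let $(T,B)$ be achievable, and put $n=T(\ln(eL)+\ln\ln(eM))$. Given $T$, but neither $B$ nor $r$, the quality version of SkyCover satisfies*

$$\mathbf E\tau=O(n),\qquad\mathrm{Reg}=O\Big(B\ln(eL)+\sqrt{Nn\ln(2Nn)}\Big).$$

*If $r$ is known, the square-root term is absent.*

*Proof.* We proceed in four steps.

1) **Bound the time:** A run has expected length $\bar n=O(n)$. By Lemma 5, some cluster freezes with probability at most $MG^{-D}\le G^{-6}$. By (4) and Lemma 4, a run therefore succeeds with probability at least $1/2$, whatever happened during learning. The total expected time and regret are at most twice those of one run. If $r$ is known, Lemmas 1 and 7 complete the proof.

2) **Bound the idle rounds:** Draw each orbit's reward sequence in advance. By Hoeffding's inequality, some interval is wrong with probability at most $\sum_{m\ge1}2N(2N\bar nm)^{-2}\le\bar n^{-2}$. This event is independent of the length of the run, so it contributes at most 1 to the regret.

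   By the Cauchy–Schwarz inequality, the interval widths of the options played in the first $t$ rounds sum to at most
   $$W(t):=5\sqrt{Nt\ln(2N\bar nt)}.$$
   When the intervals are correct, the loss of an idle round is at most the width of the option played. Since $W$ is concave, idle rounds contribute at most $W(\bar n)$.

3) **Bound the learning stage:** Let $\omega_t$ be the conditional expected width of the option played in learning round $t$, given the past. Then $\mathbf E\sum_t\omega_t\le W(n_0)$.

   Suppose the intervals are correct at the start of round $t$. Then $c_t^-\le\Delta\le c_t^+$, so $\pi_t$ has $c_t^-$-cost at most $6B$ by Lemma 1. Moreover, $c_t^+(F,a)-c_t^-(F,a)$ is at most the width of $a$ plus the width of the option played when idle. The UT follows the hint or idles with probability $1/2$ each, and $\nu$ has total mass $2T$. Hence
   $$b_t\le6B+4T\omega_t.\tag{5}$$
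   The conditional expected loss from non-idle play in round $t$ is at most $b_t/(4T)$. These losses sum to at most $3B\ln(eL)+W(n_0)$ in expectation.

4) **Bound the mapping stages:** If the intervals are correct throughout learning, then $\Delta\le c_{t^\star}^+$, and (5) gives $b_{t^\star}\le6B+(4T/n_0)\sum_t\omega_t$. Apply Lemma 7 conditionally on the learning stage. The non-idle rounds of Stages 1 and 2 contribute at most
   $$7\ln(eL)\big(6B+4TW(n_0)/n_0\big)\le42B\ln(eL)+28W(n_0).$$

Adding these contributions proves the theorem. □

## VI. Hard Instances and Baselines

### A. Lower Bounds

**Theorem 3.** *The following hold for all online policies, even if $\mu$ and $r$ are known.*

*(a) For all large $L$, some instance with $M=L$ and $K\le\log_2^2L$ forces $\mathbf E\tau=\Omega(\ln L)\,\mathbf E\tau^\star$.*

*(b) For all large $K=2^h$, some instance with $L=1$ and $M=K$ forces $\mathbf E\tau=\Omega(\ln\ln K)\,\mathbf E\tau^\star$.*

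*(c) For all large $L$, there is an instance with $M=L^2$ and $N=2$ in which $(T,B)=(\lceil2L\ln(4L)\rceil,2L)$ is achievable, and $\mathbf E\tau\le L^2$ implies $\mathrm{Reg}=\Omega(B\ln L)$.*

*(d) For all large $M=16^h$, there is an instance with $K=2$, $L=1$ and $N=h+1$ in which $(T,B)=(5Mh,6M^{3/4})$ is achievable, and $\mathrm{Reg}\le Be^{\sqrt{\ln M}}$ implies $\mathbf E\tau=\Omega(T\ln\ln M)$.*

Parts (a) and (b) match Theorem 1 when $K\ge\log_2^2L$. Parts (a), (c) and (d) match the two factors in Theorem 2. In (c) and (d), the learning term of Theorem 2 is $o(B)$.

*Proof.* We use three constructions.

1) **Complementary tracks, for (a) and (c):** Let $m=\lfloor\frac12\log_2L\rfloor$, and let $Q\le2L^2$ be even. For each pair $\{\alpha,\beta\}\subseteq[Q]$, split a patch of $L$ pixels uniformly at random into complementary tracks $A_{\alpha\beta}$ and $A_{\beta\alpha}$. A family of at most $m$ tracks with no complementary pair covers the patch with probability at most $(1-2^{-m})^L\le e^{-\sqrt L}$. There are at most $Q^{2m}$ such nonempty families. For large $L$, we can therefore fix splits for which none of them covers.

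   Take $J$ disjoint patches. A menu picks a patch and an $\alpha\in[Q]$ uniformly. It offers the tracks $A_{\alpha\beta}$, $\beta\ne\alpha$, with loss 1, and an empty track with loss 0. Any two distinct menus of a patch let the planner cover it with loss 2.

   Call a patch *lucky* if, while fewer than $m$ of its tracks have been played, its menu $\beta$ arrives after some $A_{\alpha\beta}$ was played. Each round creates a lucky patch with probability at most $m/Q$. Every other patch needs more than $m$ tracks. Hence
   $$\mathbf E\tau\ge\mathrm{Reg}\ge m\,(J-m\,\mathbf E\tau/Q).$$
   For (a), take $J=1$ and $Q=2m^2$. Then $\mathbf E\tau\ge2m/3$, while $\mathbf E\tau^\star\le3$.

   For (c), take $J=L$ and $Q=2L^2$. Then $\mathbf E\tau\le L^2$ gives $\mathrm{Reg}\ge mL/2$. Within $T$ rounds, every patch receives menus from both halves of $[Q]$, except with probability $2Le^{-T/(2L)}\le1/2$.

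2) **A binary tree, for (b):** The pixels are the $M=2^h$ leaves of a complete binary tree. A menu picks a uniform node and offers each leaf below it as a singleton.

   There are at most $4^m$ subtrees with $m$ nodes that contain the root. In $12M$ rounds, a given one is hit fewer than $m$ times with probability at most $e^{m-6m(1-1/e)}\le e^{-2.79m}$. Since $\sum_{m\ge1}(4e^{-2.79})^m<1/2$, Hall's condition holds for all sets of leaves with probability at least $1/2$. Thus $\mathbf E\tau^\star\le24M$.

   When $u$ leaves are unmapped, at most $\sum_{j=0}^h\min(u,2^j)\le u(3+\log_2(M/u))$ nodes offer one of them. Therefore
   $$\mathbf E\tau\ge\sum_{u=1}^M\frac{2M-1}{u\,(3+\log_2(M/u))}=\Omega(M\ln\ln M).$$

3) **Graded links, for (d):** A menu picks a pixel $i$ and a grade $g\in[h]$ uniformly. It offers $\{i\}$ with loss $2^{g-h}$ and an empty track with loss 0. In $T$ rounds, a given pixel receives no grade at most $g$ with probability at most $e^{-5g}$. So some pixel is never offered with probability at most $Me^{-5h}\le0.11$. The cheapest offers have expected total loss at most $2.03M^{3/4}$. By Markov's inequality, $(T,B)$ is achievable.

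   Consider a policy with finite $\mathbf E\tau$. Let $t_u$ be the expected number of rounds begun with $u$ unmapped pixels, and put $y_u=ut_u/(Mh)$. The step from $u$ to $u-1$ uses any given grade with probability at most $y_u$. Its grade thus exceeds $1/(2y_u)$ with probability at least $1/2$, and its expected loss is at least $2^{1/(2y_u)-h-1}$.

   Let $\rho=e^{\sqrt{\ln M}}$ and $1\le j\le4h$. If $\mathrm{Reg}\le\rho B$, at least half of the $u\in(M2^{-j},M2^{1-j}]$ have expected loss at most $12\rho\,2^{j-h}$. These satisfy $1/(2y_u)\le j+\log_2(24\rho)$. Summing their $t_u$ gives
   $$\mathbf E\tau\ge\sum_{j=1}^{4h}\frac{Mh}{8\,(j+\log_2(24\rho))}=\Omega(T\ln\ln M).\qquad\square$$

### B. Baseline Methods

**Filtering for new pixels.** Let the menu be $\{1\},\dots,\{j\}$ for a uniform $j\in[M]$, with rewards decreasing in the pixel index. Consider the rule that keeps the options with a new pixel and plays the best of them. This is the filter of [1] with known rewards, and it is also a greedy rule. It maps the pixels in increasing order and takes $\sum_uM/u\ge M\ln M$ rounds in expectation. Hall's theorem gives $\mathbf E\tau^\star=O(M)$, as in part (b). The rule thus loses $\Omega(\ln K)$, where SkyCover loses $O(\ln\ln K)$.

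**A single Gaussian perturbation.** We use ordinary confidence bounds because the regret bound in [1, Theorem 1] does not hold as stated. SkyBandit multiplies all exploration bonuses by one $w\sim\mathcal N(0,1)$, drawn at the start. Take two always-available orbits with constant rewards $1/2$ and $1$, and let the initial tie go to the worse one. If $w<-3$, then $|w|\sqrt{0.8\ln t}\,(1-t^{-1/2})>1/2$ for all $t\ge2$, so the better orbit is never played. The expected regret is therefore linear. This does not affect the measurements reported in [1].

### C. Deployment Considerations

Our theorems describe what online selection can achieve. They do not provide a ready implementation: the constants are large, and we do not claim that the plan or the graph $\Gamma$ can be computed efficiently. The i.i.d. assumption idealizes the satellites that a central scheduler makes available. Real visibility is correlated over time, which our analysis does not cover.

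## VII. Conclusion

For known i.i.d. availability, the worst-case price of building an obstruction map online is $\Theta(\ln(eL)+\ln\ln(eK))$ in time, provided $K\ge\log_2^2L$. When link quality must also be preserved, the optimal worst-case factors are $\Theta(\ln(eL)+\ln\ln(eM))$ in time and $\Theta(\ln(eL))$ in regret, up to an additive learning term. It remains open whether the same factors can be attained without knowing the distribution.

## Appendix

**Lemma 1.** *If $(T,B)$ is achievable, some valid plan has $\Delta$-cost at most $6B$.*

*Proof.* For a multiset $x$ of menus, define

$$d(x)=\min\Big\{\frac{\text{number of uncovered pixels}}{L}+\frac{\text{total loss}}{B}\Big\},$$

where the minimum is over selections that may use $\bot$. If $B=0$, we allow only options of zero loss and omit the second term. Write $\nabla_Fd(x)=d(x+F)-d(x)$. A new menu can be ignored, and it covers at most $L$ pixels. Hence $\nabla_Fd\in[-1,0]$.

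Let $X_t$ be a Poisson multiset with intensity $tT\mu$. A Poisson variable with integer mean $T$ is at least $T$ with probability at least $1/2$. So, with probability at least $1/4$, $X_1$ admits a full cover of loss at most $B$. For $y>0$, the function $g=\min\{(d-1)^+,y\}$ therefore has $\mathbf Eg(X_1)\le3y/4$.

We use a semigroup interpolation. Put $u_t(x)=\ln\mathbf Ee^{g(x+X_{2t})}$. Then $\nabla_Fu_t\in[-1,0]$, and $2(e^s-1)\le s$ for $s\in[-1,0]$. Hence

$$\partial_tu_t=2T\sum_F\mu(F)\big(e^{\nabla_Fu_t}-1\big)\le T\sum_F\mu(F)\,\nabla_Fu_t.$$

It follows that

$$\frac{d}{dt}\mathbf Eu_t(X_{1-t})=\mathbf E\Big[\partial_tu_t-T\sum_F\mu(F)\nabla_Fu_t\Big](X_{1-t})\le0.$$

Comparing $t=0$ with $t=1$ gives $\ln\mathbf Ee^{g(X_2)}\le3y/4$. Thus $\Pr(d(X_2)\ge1+y)\le e^{-y/4}$, and $\mathbf Ed(X_2)\le5$.

A block has the law of $X_2$. Let the plan use a full cover of loss at most $B$ when one exists, and a minimizer of $d$ otherwise. Credit each covered pixel once. The first case has probability at least $1/4$, so $\eta_i\le3/4$. Moreover, $\sum_i\eta_i\le5L$, and the cost is at most $B+5B$. □

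**Lemma 2.** *Given a valid plan, there is a graph $\Gamma$ on $[M]$ with $|\Gamma[v]|\le G$ for all $v$, such that every independent set $S$ consists entirely of survivors with probability at most $\varepsilon^{|S|}$.*

*Proof.* We use [18, Theorem 1.4]. For independent finitely supported real random variables $\xi_e$ and real vectors $u_e$, there are values $x_e$ in the supports of the $\xi_e$ such that

$$\Big\|\sum_e(\mathbf E\xi_e-x_e)\,u_eu_e^\top\Big\|\le4\,\Big\|\sum_e\mathrm{Var}(\xi_e)\,(u_eu_e^\top)^2\Big\|^{1/2}.$$

For a pair $e=\{i,j\}$, let $\nu_e=\nu(e\subseteq P_1)$, and let $u_e$ be the indicator vector of $e$. By (2), $\sum_{e\ni i}\nu_e\le L-1$. Therefore $\|\sum_e\nu_eu_eu_e^\top\|\le2L$.

Put $\Lambda=4096L$, and let $\xi_e$ be the unbiased rounding of $\nu_e$ to a neighboring multiple of $1/\Lambda$. Then $\mathrm{Var}(\xi_e)\le\nu_e/\Lambda$ and $(u_eu_e^\top)^2=2u_eu_e^\top$. We obtain values $x_e$ for which $Y=\sum_e(\nu_e-x_e)u_eu_e^\top$ has norm at most $4\sqrt{4L/\Lambda}=1/8$.

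Let $\Gamma=\{e:x_e>0\}$. Since $|Y_{ii}|\le1/8$, every degree is at most $\Lambda(L-7/8)\le G-1$. For an independent set $S$,

$$2\sum_{e\subseteq S}\nu_e=\mathbf 1_S^\top Y\mathbf 1_S-\sum_{i\in S}Y_{ii}\le|S|/4.$$

By (2) and the Bonferroni inequality, $\nu(P_1\cap S\ne\emptyset)\ge|S|/8$. Hence all of $S$ survives with probability at most $\exp(-17|S|\ln G)$. □

**Lemma 3.** *Condition on the history up to the end of the merging part of a phase. The outcomes of serving and auditing are then independent across clusters. A participant $i$ at level $\ell$ is uncredited in a given virtual block with probability at most $e\eta_i$, and is promoted with probability at most $1/k_{\ell+1}$.*

*Proof.* The private regions are disjoint and the simulations use fresh randomness, which gives independence. A virtual block has the law of a block conditioned to avoid the contested part of the cluster's region. That part has mass at most 1, so conditioning multiplies probabilities by at most $e$. This proves the first bound.

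Let $i$ be unsaturated, and put $k=k_\ell$. The plan ignores the attached hints. So, in an unconditioned block, the probability that $i$ is credited through an option not permitted for it equals

$$\sum_F\nu(F)\Pr\big(i\in P_0,\text{ and }c(F,a_0)>c(F,a_j)\text{ for all }1\le j\le k\text{ with }i\in P_j\big),$$

where $(a_0,P_0)$ is one more independent hint. At most one of these $k+1$ exchangeable hints can be the unique most expensive one containing $i$. The sum is therefore at most $\nu(R_i(k+1))/(k+1)\le(G^2+1)/k$.

In a virtual block, the probability is at most $e(G^2+1)/k\le k^{-1/2}$. The four virtual blocks are independent, which gives $k^{-2}=1/k_{\ell+1}$.

If $i$ is saturated, the number $X$ of private menus in $R_i$ is Poisson with mean at least $4(G^2-1)$. Hence $\Pr(X<G^2)\le e^{G^2}\mathbf Ee^{-X}\le e^{-G^2}\le1/k_{\ell^\star}\le1/k_{\ell+1}$. □

**Lemma 4.** *If no exception occurs, no pixel is active at the end of Stage 2.*

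*Proof.* Fix a phase and a cluster $C$ that is unfrozen after merging, so $|C|\le G^2$. Let $w$ be the weight of its participants, and let $w'$ be the weight of those promoted. Weights are taken before the audit.

We first build one selection of permitted options, on private menus, that covers all unpromoted participants. An unsaturated one is credited through a permitted option in some virtual block. That menu lies in its region, so it is real and private, and we take the plan's option there. This uses at most one menu per pixel. A saturated one has at least $G^2\ge|C|$ private menus in its region, so we can give it an unused one.

Let $y$ be the weight marked while serving. We repeat the greedy argument of [11]. At each menu, the weight that our selection covers and that is still unmarked at the end of the phase is at most the algorithm's gain at that menu. Hence $w-w'\le2y$.

Marking and promotion together reduce the unmarked weight by at least

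$$\max\{y,w'/2\}\ge\max\{(w-w')/2,\;w'/2\}\ge w/4.$$

Weights and numbers of groups both add under merging. So after $t$ phases, an unfrozen cluster with $g$ groups has unmarked weight at most $(3/4)^tgG$. For $t=H$, this is below $DG/G^3\le1/D$. An active pixel would have weight at least $2^{1-\ell^\star}>1/D$. □

**Lemma 5.** *There is a function $\phi\ge0$ on the nonempty sets of fewer than $2D$ pixels with the following properties.*

*(i) $\sum_{\gamma\ni v}\phi(\gamma)\le G^{-D}$ for every pixel $v$.*

*(ii) Disjoint sets $\gamma_1,\dots,\gamma_m$ are all leader sets of frozen clusters with probability at most $\prod_j\phi(\gamma_j)$.*

*Proof.* A frozen cluster has $g<2D$ groups, and its merges form a spanning tree on these groups. Root the tree at any group.

**Records:** A *record* is an ordered rooted tree with a leader $v_u$ at each vertex $u$. For each non-root vertex $u$, it describes the merge that joins $u$ to its parent by giving:

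- the drawn pixels, $x_u$ in the parent's group and $y_u$ in the group $u$;
- their levels $\ell'_u$ and $\ell_u$ at that moment;
- which of the two was in the drawing cluster, and how many groups that cluster had;
- if $\ell_u\ge1$, the phase in which $y_u$ was promoted to level $\ell_u$.

If $g<D$, the record also names a pixel of the cluster that reached level $\ell^\star$, and the phase of this *final promotion*.

Put $p_0=1$ and $p_\ell=1/k_\ell$ for $\ell\ge1$. The *price* of a record is

$$\varepsilon^g\prod_{u\ne\text{root}}\nu\big(R_{x_u,\ell'_u}\cap R_{y_u,\ell_u}\big)\,p_{\ell_u},$$

multiplied by $p_{\ell^\star}$ if $g<D$. Let $\phi_v(\gamma)$ be the total price of the records with leader set $\gamma$ and root leader $v$. Define $\phi(\gamma)=\min_{v\in\gamma}\phi_v(\gamma)$.

**Recorded events occur at distinct steps:** Expose Stage 2 in *steps*. A step is either one merging draw, or the serving and auditing of one cluster in one phase. Different merges are different steps. Promotions in different frozen clusters are also different steps. A final promotion follows all merges of its record, whereas each other recorded promotion precedes one of them.

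Suppose that the recorded promotions of $y_u$ and $y_{u'}$, with $u\ne u'$, occur in the same step. The groups of the cluster audited in that step form a subtree containing $u$ and $u'$. The parent edges of $u$ and $u'$ are both created later, so neither belongs to this subtree. But a subtree has at most one vertex whose parent edge lies outside it, a contradiction.

**Proving (ii):** Fix one record for each $\gamma_j$, with the root that attains $\phi(\gamma_j)$. All their leaders must form an independent set of survivors. By Lemma 2, this accounts for the factors $\varepsilon$. Now condition on Stage 1.

Each recorded event can take place in at most one step, and this step can be recognized before it is exposed. For a promotion, it is the step of the pixel's cluster in the named phase. For a merge, it is the draw by the cluster that contains the named pixel and has the named number of groups. That draw is unique because every draw enlarges the cluster. We say that the event is *due* at this step.

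Its conditional probability is then at most its factor in the price. For promotions this is Lemma 3, and for merges it follows from $\sigma(C)>1$.

Consider the product of the factors of all events not yet due. Set it to zero once a due event fails, or once two events are due at the same step. This process is a nonnegative supermartingale, and it ends at 1 if all the records are realized. So the records are jointly realized with probability at most the product of their prices. Summing over records proves (ii).

**Proving (i):** Fix the root leader $v$. There are at most $4^g$ ordered trees on $g$ vertices. Given its parent's leader, a non-root vertex $u$ contributes at most the following factors:

- $G$ for the choice of $x_u$;
- $G^4$ for the two levels, the phase, and the side and size of the drawing cluster;
- $\sum_y\nu(R_{x_u,\ell'_u}\cap R_{y,\ell_u})\,p_{\ell_u}\le G^3k_{\ell_u}p_{\ell_u}\le G^9$ for $y_u$, by (3);
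- $G$ for the choice of $v_u\in\Gamma[y_u]$.

Their product is $G^{15}$. Put $\theta=4G^{15}\varepsilon=4/G^2$. A final promotion has at most $DGH\le G^3$ descriptions. Hence

$$\sum_{\gamma\ni v}\phi(\gamma)\le\sum_\gamma\phi_v(\gamma)\le\sum_{g\ge D}\theta^g+G^{3-6D}\sum_{g\ge1}\theta^g\le G^{-D}.\qquad\square$$

**Lemma 6.** *In the speed version, the probability that no exception occurs and some pixel is unmarked after Stage 3 is at most $5L/G$.*

*Proof.* Condition on the menus of Stage 3 and on the plan's outputs for its first $H$ blocks. These are independent of Stages 1 and 2. Draw an arc $x\to y$ if, in one of these blocks, the menu credited with $x$ offers a track containing $y$. Every out-degree is at most $HKL$.

Fix a pixel $i$. Let $m_i$ be the number of menus in the last two blocks that offer $i$, and put $m=m_i+1$. Let $Z$ consist of $i$ and all pixels offered by those menus. Then $|Z|\le mKL$.

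**Finding many frozen clusters:** Suppose that $i$ remains unmarked and no exception occurs. The greedy rule marks a new pixel at each of the $m_i$ menus. So $Z$ contains $m$ pixels that are unmarked after block $H$.

Now let $U$ be any set of pixels unmarked after block $t\le H$. All of them are credited in that block. If a menu is credited with $j$ pixels of $U$, the greedy rule marks at least $j$ new pixels there. These are out-neighbors of $U$ that lie outside $U$. Hence $U$ and its out-neighbors contain at least $2|U|$ pixels that were unmarked before block $t$.

Iterating, we find at least $2^Hm\ge G^2m$ pixels that were unmarked before Stage 3 and are reachable from $Z$ through such pixels. By Lemma 4 they lie in frozen clusters. Each frozen cluster has at most $2DG\le G^2$ pixels, so at least $m$ frozen clusters are involved.

**Counting them:** Start a queue with $Z$. Whenever the next pixel lies in a frozen cluster not yet found, with leader set $\gamma$, append all out-neighbors of $\Gamma[\gamma]$ in a fixed order. This appends at most $J:=G^3KL$ pixels. The search finds $m$ clusters within the first $2mJ$ positions of the queue.

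The pixel $y$ at a given position is determined by the leader sets found earlier. By Lemma 5(i), $\sum_{\gamma:\,y\in\Gamma[\gamma]}\phi(\gamma)\le G^{1-D}$. By Lemma 5(ii), the search finds $m$ clusters with probability at most

$$\binom{2mJ}{m}G^{(1-D)m}\le\big(2eLK\,G^{4-D}\big)^m\le G^{-m},$$

where we used $2eL\le G$ and $K\le G^{D-6}$.

Finally, let $f_i$ be the $\nu$-mass of the menus offering $i$. The plan cannot credit a pixel that is not offered, so $e^{-f_i}\le\eta_i$. Since $m_i$ is Poisson with mean $2f_i$,

$$\sum_i\mathbf E\,G^{-(m_i+1)}\le\frac1G\sum_i\mathbf E\,2^{-m_i}=\frac1G\sum_ie^{-f_i}\le\frac{5L}{G}.\qquad\square$$

**Lemma 7.** *If the valid plan has cost $b$, then Stages 1 and 2 have expected cost at most $(4\ln L+7)\,b$.*

*Proof.* After $t$ blocks of Stage 1, a given credit set contains an unmarked pixel with probability at most $\min\{1,Le^{-t/4}\}$, by (2). The next block is independent of this event. So Stage 1 costs at most

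$$b\sum_{t\ge0}\min\{1,Le^{-t/4}\}\le(4\ln L+6)\,b.$$

For Stage 2, put $\beta_i=\int\mathbf 1[i\in P_1]\,c(F,a_1)\,d\nu$, so that $\sum_i\beta_i\le Lb$. An option permitted for $i$ at level $\ell$ costs at most $\sum_{j\le k_\ell}\mathbf 1[i\in P_j]\,c(F,a_j)$. A phase therefore has conditional expected cost at most $4\sum_ik_{\ell(i)}\beta_i$, where the sum is over participants and $\ell(i)$ is the level of $i$.

By Lemmas 2 and 3, pixel $i$ participates with probability at most $\varepsilon$. It participates at a given level $\ell\ge1$ with probability at most $\varepsilon H/k_\ell$. Hence Stage 2 costs at most

$$4H\varepsilon\,(k_0+\ell^\star H)\,Lb\le b.\qquad\square$$
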